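\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\t}{^{\top}}
\newcommand{\wP}{\widehat{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fe}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Local superlinear convergence of a BFGS-preconditioned Newton eigensolver with two inner iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergamaschi and Mart\'{\i}nez precondition the Newton correction equation for symmetric eigenproblems by a BFGS update in which the negative residual replaces the secant vector. Their analysis assumes exact inner solves, while their solver truncates the Preconditioned Conjugate Gradient (PCG) iteration. We analyze the truncated method for a simple smallest eigenvalue, with all updates stored, any symmetric positive definite initial preconditioner, and a starting vector close enough to the eigenvector. We prove that two PCG iterations per Newton step give superlinear convergence, whereas one iteration gives only linear convergence for generic data of order at least three. With two iterations the eigenvalue error after $k$ steps is at most of order $(C/k)^{2k}$, and no bound independent of the dimension can do better, apart from the value of $C$. If the spectral gap $\gamma$ tends to zero while the rest of the preconditioned spectrum stays under control, the worst-case number of steps needed to halve the error is of exact order $\ln^2(1/\gamma)$. A fixed preconditioner can need at least a constant times $1/\gamma$ steps.
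\end{abstract}

\section{Introduction}
Let $A$ be a symmetric positive definite (SPD) matrix of order $n$, with eigenvalues
\[ \lambda_1<\lambda_2\le\ldots\le\lambda_n, \]
orthonormal eigenvectors $v_1,\ldots,v_n$ and spectral gap $\gamma=\lambda_2-\lambda_1$. The Newton method on the unit sphere improves a unit vector $u_k\approx v_1$ by solving the correction equation
\begin{equation}\label{corr}
J_ks_k=-r_k,\qquad s_k\perp u_k,
\end{equation}
where
\[ \theta_k=u_k\t Au_k,\quad r_k=Au_k-\theta_ku_k,\quad \Pi_k=I-u_ku_k\t,\quad J_k=\Pi_k(A-\theta_kI)\Pi_k . \]
This equation is also the core of the Jacobi--Davidson method \cite{SV}. Near $v_1$ it can be solved by the Preconditioned Conjugate Gradient (PCG) method, as shown by Notay \cite{Notay}.

Bergamaschi and Mart\'{\i}nez \cite{BM} modify the preconditioner after each Newton step by the BFGS formula. They replace the secant vector $r_{k+1}-r_k$ by $-r_k$, on the grounds that the exact Newton method converges cubically. Using $J_ks_k=-r_k$, they prove a bounded deterioration property: the distance of the preconditioned Jacobian from the identity grows little from one step to the next. Results of the same kind for the true secant update are given in \cite{BBM,BMM}; see also the survey \cite{Survey}.

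The experiments of \cite{BM} take place in a different regime, since PCG is stopped after at most $10$ to $30$ iterations. With the limit set to $10$, one of their test problems takes $1078$ Newton steps with a fixed preconditioner and $193$ with ten stored updates. Both runs spend just over ten matrix-vector products per step, so the inner limit is usually reached. In this regime $r_{k+1}$ need not be small compared with $r_k$, and the update does not satisfy the secant equation even approximately. We therefore ask the following question. \emph{If the number of inner iterations is held fixed, does the update produce the superlinear convergence that was invoked to justify it, and how many inner iterations does this take?}

Superlinear convergence of an Inexact Newton method requires the relative inner residuals to tend to zero \cite{DES}, and this is usually enforced by a stopping test. The closest earlier results are those of J.~M.~Mart\'{\i}nez \cite{M90,M93}, who obtained superlinear convergence with bounded inner work from least change secant updates, or under a Dennis--Mor\'e condition on the preconditioners. Explicit superlinear rates for secant methods are due to Rodomanov and Nesterov \cite{RN}. These results do not cover the update of \cite{BM}, for which the answer turns out to depend on the number of inner iterations.

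Our main contribution is to show that this number is two. All our results are local, assume exact arithmetic, and concern the method that stores every update. The initial preconditioner is an arbitrary SPD matrix. We measure the quality of a preconditioner $P$ for $J$ by
\begin{equation}\label{psi}
\psi(PJ)=\sum_i\varphi(\mu_i),\qquad \varphi(\mu)=\mu-1-\ln\mu\ge0,
\end{equation}
where the $\mu_i$ are the eigenvalues of $PJ$. This function was introduced by Byrd and Nocedal \cite{BN}, is applied to $PJ$ in \cite{RN}, and is closely related to Kaporin's condition number \cite{Kap}. We show that the update never increases $\psi$, however inaccurate the PCG solution is. With at least two inner iterations, the amounts by which $\psi$ decreases also control the residual. This gives superlinear convergence at an explicit rate. With one inner iteration a determinant is almost conserved, and for $n\ge3$ this generically forces linear convergence. Finally, two families of examples show that, with two inner iterations, the rate has the right dependence on the step number and on the gap.

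The paper is organized as follows. Section 2 describes the method, and Section 3 proves the main theorem. Section 4 treats the case of one inner iteration. Section 5 contains the examples, Section 6 compares the results with a fixed preconditioner and with known bounds, and Section 7 concludes.

\section{BFGS update after a truncated solve}
Given a unit vector $u_0$, an SPD matrix $\wP_0$ and integers $m_k\ge1$, the method proceeds as follows. At step $k$ the correction $s_k$ is obtained by $m_k$ PCG iterations on (\ref{corr}), with zero initial guess and preconditioner $P_k=\Pi_k\wP_k\Pi_k$. (PCG stops earlier if it finds the exact solution.) Then
\begin{equation}\label{update}
u_{k+1}=\frac{u_k+s_k}{\|u_k+s_k\|},\qquad
\wP_{k+1}=-\frac{s_ks_k\t}{s_k\t r_k}+\Big(I-\frac{s_kr_k\t}{s_k\t r_k}\Big)\wP_k\Big(I-\frac{r_ks_k\t}{s_k\t r_k}\Big).
\end{equation}
The process ends if $r_k=0$, and our statements refer to the indices that are reached. The $m_k$ may come from any stopping rule. Eigenvalues and inverses of $J_k$ and $P_k$ always refer to the subspace $u_k^\perp$.

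It is convenient to describe one step without indices. Let $J$ and $P$ be SPD operators on a Euclidean space, let $r\ne0$, and put $z=Pr$. The result $s$ of $m$ PCG iterations, and its inner residual $f$, are characterized by
\begin{equation}\label{galerkin}
s\in\K_m=\spn\{z,PJz,\ldots,(PJ)^{m-1}z\},\qquad f=r+Js\perp\K_m .
\end{equation}
Since $r\t z>0$, we have $s\neq0$. Writing $\|x\|_M=(x\t Mx)^{1/2}$, we define
\begin{equation}\label{scalars}
\rho=r\t Pr,\quad \alpha=s\t Js=-s\t r,\quad h=\frac{\rho}{\alpha},\quad w=s+\frac zh,\quad \xi=\frac{h\,\|w\|_{P^{-1}}}{\sqrt\rho}.
\end{equation}
Note that $r\t w=0$. Thus $\xi$ is the tangent of the angle between $s$ and $-z$ in the $P^{-1}$ inner product. The updated preconditioner is
\begin{equation}\label{Pplus}
P^+=P+\frac{sz\t+zs\t}{\alpha}+(1+h)\frac{ss\t}{\alpha}.
\end{equation}
This is the BFGS update for the pair $(s,-r)$. As $\alpha>0$, it is SPD, and the standard formulas \cite{BN} give
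\begin{equation}\label{Bplus}
(P^+)^{-1}=P^{-1}-\frac{P^{-1}ss\t P^{-1}}{s\t P^{-1}s}+\frac{rr\t}{\alpha},\qquad
\frac{\det P^+}{\det P}=\frac{s\t P^{-1}s}{\alpha}.
\end{equation}

We attach the index $k$ to these quantities when they are formed from $J_k,P_k,r_k$ on $u_k^\perp$. Because $s_k$ and $r_k$ are orthogonal to $u_k$, (\ref{update}) implies
\begin{equation}\label{compress}
\Pi_k\wP_{k+1}\Pi_k=P_k^+,\qquad u_k\t\wP_{k+1}u_k=u_k\t\wP_ku_k .
\end{equation}

\section{Theoretical analysis of the truncated method}
\subsection{The smallest eigenpair}
\noindent{\bf Notation.} The eigenvalue error is $\eps_k=\theta_k-\lambda_1$. We denote by $J_*$ and $P_*$ the compressions of $A-\lambda_1I$ and $\wP_0$ to $v_1^\perp$, and we set
\[ \Psi_k=\psi(P_kJ_k),\qquad \Psi_*=\psi(P_*J_*). \]
In this section the constants $C$, and those implied by $O(\cdot)$, depend only on $A$ and $\wP_0$. From $\varphi(\mu)\ge-1-\ln\mu$ and $\varphi(\mu)\ge\mu/2-1$ we obtain
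\begin{equation}\label{eigbounds}
\psi(PJ)\le\Psi\quad\Longrightarrow\quad e^{-1-\Psi}\le\lambda_{\min}(PJ)\le\lambda_{\max}(PJ)\le2(1+\Psi).
\end{equation}

The first lemma gives the exact effect of one update on $\psi$. It needs no assumption on the accuracy of $s$.

\begin{lemma}\label{descent}
For every $m\ge1$ we have $\lambda_{\min}(PJ)\le h\le\lambda_{\max}(PJ)$ and
\[ \psi(PJ)-\psi(P^+J)=d,\qquad\text{where}\quad d=\varphi(h)+\ln(1+\xi^2)\ge0 . \]
\end{lemma}
\begin{proof}
By (\ref{galerkin}), $z\t Js=z\t(f-r)=-\rho$. The Cauchy--Schwarz inequality gives
\[ \rho^2\le\alpha\,z\t Jz\le\alpha\rho\,\lambda_{\max}(PJ),\qquad
\alpha^2\le\alpha\,r\t J^{-1}r\le\alpha\rho/\lambda_{\min}(PJ), \]
which are the bounds on $h$. From (\ref{Pplus}),
\[ \tr(P^+J)=\tr(PJ)-2h+(1+h)=\tr(PJ)+1-h . \]
The vectors $w$ and $z$ are $P^{-1}$-orthogonal, so $s\t P^{-1}s=(1+\xi^2)\rho/h^2$. By (\ref{Bplus}),
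\begin{equation}\label{det}
\det P^+/\det P=(1+\xi^2)/h .
\end{equation}
The identity follows because $\psi$ equals $\tr-\ln\det$ up to an additive constant.
\end{proof}

The next lemma is the only place in this section where a second inner iteration is needed. Its first part says that $r$ is almost an eigenvector of $JP$ when $\xi$ is small. Its second part says that $f$ is very small if it, in turn, is almost an eigenvector of $JP^+$.

\begin{lemma}\label{two}
If $m\ge2$, then $\|f\|_{P^+}=\|f\|_P$ and
\begin{align}
\|(JP-hI)r\|_P&\le\lambda_{\max}(PJ)\,\xi\,\|r\|_P, \label{twoa}\\
\|f\|_{P^+}^2&\le\frac{\xi\sqrt\rho}{h}\,\|(JP^+-\mu I)f\|_{P^+}\qquad\text{for every real }\mu. \label{twob}
\end{align}
\end{lemma}
\begin{proof}
Put $g=(JP-hI)r$, so that $Jw=f+g/h$. Since $Pg=PJz-hz\in\K_2$, we have $f\t Pg=0$. Therefore
\[ \|g\|_P/h\le\|Jw\|_P\le\lambda_{\max}(PJ)\,\|w\|_{P^{-1}}, \]
which is (\ref{twoa}). Next, $f$ is orthogonal to $s$, $z$ and $w$. Hence $P^+f=Pf$ by (\ref{Pplus}), and
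\[ \|f\|_{P^+}^2=\|f\|_P^2=f\t PJw=w\t(JP^+-\mu I)f\le\|w\|_{(P^+)^{-1}}\|(JP^+-\mu I)f\|_{P^+}. \]
Finally, (\ref{Bplus}) and $r\t w=0$ give $\|w\|_{(P^+)^{-1}}\le\|w\|_{P^{-1}}=\xi\sqrt\rho/h$.
\end{proof}

We also need two standard facts about the correction equation; for the first see \cite[Lemma 3.1]{Notay}.

\begin{lemma}\label{jac}
If $\eps_k\le\gamma/3$, the eigenvalues of $J_k$ lie in $[\gamma/3,\lambda_n]$, and
\[ \eps_k=r_k\t(J_k+\eps_kI)^{-1}r_k,\qquad \eps_k\le r_k\t J_k^{-1}r_k\le2\eps_k . \]
\end{lemma}
\begin{proof}
For a unit vector $x\perp u_k$ we have $x\t Ax+\theta_k\ge\lambda_1+\lambda_2$. Hence $\lambda_n\ge x\t J_kx\ge\gamma-2\eps_k\ge\gamma/3$. Since $\theta_k<\lambda_2$, some multiple of $v_1$ has the form $u_k+y$ with $y\perp u_k$. The two components of $(A-\lambda_1I)(u_k+y)=0$ are
\[ r_k+(J_k+\eps_kI)y=0,\qquad \eps_k+r_k\t y=0, \]
and they give the identity. The inequalities follow from $J_k\preceq J_k+\eps_kI\preceq2J_k$.
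\end{proof}

We can now control the whole sequence of preconditioners, with constants that do not depend on $k$ or on the inner iteration counts.

\begin{theorem}\label{stable}
Let $\wP_0$ be SPD. There are $\delta_0>0$, $\beta\in(0,1)$ and $C$ such that, if $\eps_0<\delta_0$, then for any choice of $m_k\ge1$ the matrices $\wP_k$ are SPD and uniformly bounded, and
\[ \eps_{k+1}\le\beta\eps_k,\qquad \Psi_{k+1}\le\Psi_k-d_k+C\sqrt{\eps_k},\qquad
\Psi_k+\sum_{j<k}d_j\le\Psi_*+C\sqrt{\eps_0}. \]
Moreover, the eigenvalues of $P_k$ and $P_k^+$, the numbers $h_k$, and the ratios of $\rho_k$, $\|r_k\|^2$ and $\|s_k\|^2$ to $\eps_k$ all lie in $[1/C,C]$.
\end{theorem}
\begin{proof}
For a unit vector $u$ and a symmetric matrix $X$, put $\Pi=I-uu\t$, $J(u)=\Pi(A-(u\t Au)I)\Pi$ and
\[ F(u,X)=\psi\big((\Pi X\Pi+uu\t)(J(u)+uu\t)\big). \]
This function is smooth on the open set where both factors are SPD. We have $F(u_k,\wP_k)=\Psi_k$ and $F(\pm v_1,\wP_0)=\Psi_*$. Let $\mathcal C$ be the set of pairs in this domain such that
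\[ u\t Au\le\lambda_1+\gamma/3,\quad X\succeq0,\quad F(u,X)\le\Psi_*+1,\quad u\t Xu\le\|\wP_0\|+1 . \]
On $\mathcal C$, by (\ref{eigbounds}) and Lemma \ref{jac}, the eigenvalues of $\Pi X\Pi$ on $u^\perp$ lie between two positive constants. Consequently $\tr X=\tr(\Pi X\Pi)+u\t Xu$ is bounded. Thus $\mathcal C$ is compact, and both $F$ and $u\t Xu$ are Lipschitz continuous on a fixed neighborhood of $\mathcal C$.

Suppose that $\wP_k$ is SPD, $(u_k,\wP_k)\in\mathcal C$ and $\eps_k<\delta_0$. By Lemmas \ref{descent} and \ref{jac}, $h_k$ lies between two positive constants. So do the ratios of $\|r_k\|^2$, $\rho_k$, $\alpha_k=\rho_k/h_k$ and $\|s_k\|^2$ to $\eps_k$. Expanding the Rayleigh quotient gives
\begin{equation}\label{drop}
\theta_k-\theta_{k+1}=-\frac{2s_k\t r_k+s_k\t J_ks_k}{1+\|s_k\|^2}=\frac{\alpha_k}{1+\|s_k\|^2}.
\end{equation}
Hence $\eps_{k+1}\le\beta\eps_k$ for a constant $\beta\in(0,1)$. The matrix $\wP_{k+1}$ is SPD because $\alpha_k>0$. By (\ref{compress}) and Lemma \ref{descent}, $F(u_k,\wP_{k+1})=\Psi_k-d_k$ and $(u_k,\wP_{k+1})\in\mathcal C$. Since $\|u_{k+1}-u_k\|\le\|s_k\|$, for small $\delta_0$ we obtain
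\[ \Psi_{k+1}\le\Psi_k-d_k+C\sqrt{\eps_k},\qquad
u_{k+1}\t\wP_{k+1}u_{k+1}\le u_k\t\wP_ku_k+C\sqrt{\eps_k}. \]
At the start, $\gamma\sin^2\angle(u_0,v_1)\le\eps_0$ gives $\Psi_0=\Psi_*+O(\sqrt{\eps_0})$. The accumulated error terms are at most $C\sqrt{\eps_0}/(1-\sqrt\beta)$. For small $\delta_0$, induction therefore keeps every pair $(u_k,\wP_k)$ in $\mathcal C$, and all the assertions follow.
\end{proof}

Under the hypotheses of this theorem, the passage from $u_k^\perp$ to $u_{k+1}^\perp$ is a small perturbation:
\begin{equation}\label{pert}
J_{k+1}-J_k=O(\sqrt{\eps_k}),\quad P_{k+1}-P_k^+=O(\sqrt{\eps_k}),\quad f_k=O(\sqrt{\eps_k}),\quad r_{k+1}-f_k=O(\eps_k).
\end{equation}
The first three estimates follow from $\|u_{k+1}-u_k\|\le\|s_k\|$, (\ref{compress}) and the bounds in the theorem. The last follows from (\ref{drop}) and the identity
\[ \sqrt{1+\|s_k\|^2}\;r_{k+1}=f_k-\alpha_ku_k+(\theta_k-\theta_{k+1})(u_k+s_k). \]

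The main result is obtained by applying the two parts of Lemma \ref{two} at consecutive steps. The final use of concavity is borrowed from \cite{Kap,RN}.

\begin{theorem}\label{main}
Let $\wP_0$ be SPD and let $\Psi>\Psi_*$. There is $\delta>0$ such that, if $\eps_0<\delta$ and $m_k\ge2$ for all $k$, then
\[ \sum_k\frac{\|r_{k+1}\|}{\|r_k\|}<\infty . \]
In particular, the method terminates or converges Q-superlinearly. Furthermore, for $k\ge1$,
\begin{equation}\label{rate}
\|r_k\|_{P_k}\le\Big[\,eL\,\big(e^{\Psi/k}-1\big)\Big]^k\,\|r_0\|_{P_0},
\end{equation}
where $L=\sup_j\lambda_{\max}(P_jJ_j)\le2(1+\Psi)$.
\end{theorem}
\begin{proof}
For small $\delta$, Theorem \ref{stable} gives $\Psi_j\le\Psi$ for all $j$, and (\ref{eigbounds}) gives the bound on $L$. The numbers $\xi_j$ are bounded because the $d_j$ are.

Fix $k$ with $r_{k+1}\ne0$ and write $|x|=\|x\|_{\wP_{k+1}}$. This norm is at most a constant times the Euclidean norm. It agrees with the $P_k^+$-norm on $u_k^\perp$ and with the $P_{k+1}$-norm on $u_{k+1}^\perp$. Inequality (\ref{twoa}) at step $k+1$, combined with (\ref{pert}), gives
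\[ |(J_kP_k^+-h_{k+1}I)f_k|\le L\xi_{k+1}|f_k|+C\eps_k . \]
Insert this into (\ref{twob}) at step $k$, with $\mu=h_{k+1}$. For $t=|f_k|/\sqrt{\rho_k}$ we find
\[ t^2\le\frac{L\xi_k\xi_{k+1}}{h_k}\,t+C\sqrt{\eps_k}. \]
The ratio $\tau_k=\sqrt{\rho_{k+1}/\rho_k}$ equals $t+O(\sqrt{\eps_k})$. Hence, for a constant $C_1>0$,
\begin{equation}\label{tau}
\tau_k\le\frac{L\xi_k\xi_{k+1}}{h_k}+C_1\eps_k^{1/4}.
\end{equation}

To absorb the last term, define
\[ \eta_k=C_1\eps_0^{1/4}\beta^{(k-1)/4},\qquad \zeta_k=\sqrt{\xi_k^2+\eta_k},\qquad \tilde d_k=\varphi(h_k)+\ln(1+\zeta_k^2). \]
Then $C_1\eps_k^{1/4}\le\sqrt{\eta_k\eta_{k+1}}$. Since $L/h_k\ge1$, (\ref{tau}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{tau2}
\tau_k\le L\zeta_k\zeta_{k+1}/h_k .
\end{equation}
Also $\tilde d_k\le d_k+\eta_k$, so $\sum_k\tilde d_k\le\Psi_*+O(\eps_0^{1/4})\le\Psi$ for small $\delta$. It follows that $\sum_k\zeta_k^2<\infty$, and then $\sum_k\tau_k<\infty$ by (\ref{tau2}). The $P_k$-norms are uniformly equivalent to the Euclidean norm, so the first assertion is proved.

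For $h>0$ we have $1/h\le e^{1+\varphi(h)}$. Therefore
\[ a/h\le e\,\big(e^{\varphi(h)}(1+a)-1\big)\qquad\text{for all }a\ge0 . \]
Suppose that $r_k\ne0$, as otherwise (\ref{rate}) is trivial. Using the last inequality and $1+\zeta_0\zeta_k\le(1+\zeta_0^2)(1+\zeta_k^2)$, we get
\[ \prod_{j=0}^{k-1}\tau_j\le L^k\,\frac{\zeta_0\zeta_k}{h_0}\prod_{j=1}^{k-1}\frac{\zeta_j^2}{h_j}
\le(eL)^k\big(e^{\tilde d_0+\tilde d_k}-1\big)\prod_{j=1}^{k-1}\big(e^{\tilde d_j}-1\big). \]
The $k$ exponents on the right add up to at most $\Psi$. The function $x\mapsto\ln(e^x-1)$ is increasing and concave, so Jensen's inequality gives (\ref{rate}).
\end{proof}

In terms of the eigenvalue error the bound takes the following form.

\begin{corollary}\label{count}
Under the hypotheses of Theorem \ref{main},
\begin{equation}\label{epsrate}
\eps_k\le4e^{1+2\Psi}\Big(\frac{10\,\Psi(1+\Psi)}{k}\Big)^{2k}\eps_0\qquad\text{for }k\ge\Psi .
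\end{equation}
For $0<\mathrm{tol}<1$, we have $\eps_k\le\mathrm{tol}\cdot\eps_0$ as soon as $k\ge30(1+\Psi)^2+\frac12\ln(1/\mathrm{tol})$.
\end{corollary}
\begin{proof}
By Lemma \ref{jac} and (\ref{eigbounds}), $\eps_k\le e^{1+\Psi}\rho_k$ and $\rho_0\le2L\eps_0\le4e^\Psi\eps_0$. For $k\ge\Psi$ we have $e^{\Psi/k}-1\le(e-1)\Psi/k$. Since $2e(e-1)<10$, (\ref{rate}) implies (\ref{epsrate}). For $k\ge30(1+\Psi)^2$ the fraction in (\ref{epsrate}) is less than $1/e$, and the second claim follows from $4e^{1+2\Psi}\le e^{60(1+\Psi)^2}$.
\end{proof}

\begin{remark}\label{gap}
A small eigenvalue $\mu$ of $P_*J_*$ contributes less than $\ln(1/\mu)$ to $\Psi_*$. If one eigenvalue is of order $\gamma$ and the total contribution of the others is bounded, Corollary \ref{count} shows that $O(\ln^2(1/\gamma))$ steps halve the error. As an example, take $\wP_0=A^{-1}$, so that $P_*J_*$ has the eigenvalues $1-\lambda_1/\lambda_i$ for $i\ge2$. Since $\varphi(\mu)\le(\mu-1)^2$ for $\mu\ge1/2$,
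\[ \Psi_*\le p\ln\frac{\lambda_2}{\gamma}+\sum_{i\ge2}\Big(\frac{\lambda_1}{\lambda_i}\Big)^2, \]
where $p$ is the number of eigenvalues of $A$ in $(\lambda_1,2\lambda_1)$. The radius $\delta$ also depends on the gap, and we do not estimate it.
\end{remark}

\subsection{Further eigenpairs and limited memory}
Suppose that $v_1,\ldots,v_{j-1}$ are deflated exactly and that $\lambda_j<\lambda_{j+1}$. All the vectors $u_k,r_k,s_k$ then lie in $W=\{v_1,\ldots,v_{j-1}\}^\perp$, and the update (\ref{update}) commutes with compression to $W$. The deflated method is thus the method of Section 2 for the restriction of $A$ to $W$, and our results apply with $\gamma=\lambda_{j+1}-\lambda_j$.

The implementation in \cite{BM} keeps only the last $k_{\max}$ pairs $(s_k,r_k)$. It coincides with the method studied here until the first pair is discarded. For that implementation we therefore obtain (\ref{rate}), with $2(1+\Psi)$ in place of $L$, for $k\le k_{\max}$. We make no claim about later steps.

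\section{A single inner iteration}
When $m=1$ we have $s=-z/h$, and (\ref{Bplus}) becomes a rank-one correction:
\begin{equation}\label{rankone}
(P^+)^{-1}=P^{-1}+(h-1)\frac{rr\t}{\rho},\qquad h=\frac{z\t Jz}{\rho}.
\end{equation}
Theorem \ref{stable} still gives linear convergence. We now show that the determinant of $(P_k^+)^{-1}-J_k$ hardly changes, which rules out anything faster.

\begin{theorem}\label{one}
Suppose that $P_*J_*$ has at least two distinct eigenvalues, and that none of its eigenvalues equals $1$. Let $m_k=1$ for all $k$. For almost every $x\in v_1^\perp$ there are $c,t_0>0$ such that, if
\[ u_0=\frac{v_1+tx}{\|v_1+tx\|},\qquad0<t<t_0, \]
then $\|r_{k+1}\|\ge c\|r_k\|>0$ for every $k$.
\end{theorem}
\begin{proof}
Consider the $n\times n$ matrices
\[ G_k=(P_k^++u_ku_k\t)^{-1}-J_k=(P_k+u_ku_k\t)^{-1}-J_k+(h_k-1)\frac{r_kr_k\t}{\rho_k}. \]
They are uniformly bounded by Theorem \ref{stable}. From (\ref{Bplus}) we have $(P_k^+)^{-1}s_k=-r_k$, and so
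\begin{equation}\label{Gs}
G_ks_k=-f_k .
\end{equation}

We first compute the limit of $\det G_0$ as $t\to0$. Let $\mu_i$ be the eigenvalues of $P_*^{1/2}J_*P_*^{1/2}$. Let $p_i$ be the squared coordinates, in an orthonormal eigenbasis of this operator, of the unit vector parallel to $P_*^{1/2}J_*x$. Since $r_0/t\to J_*x$, (\ref{rankone}) gives $h_0\to\sum_ip_i\mu_i$. By the formula for the determinant of a rank-one correction,
\[ \det G_0\to\det(P_*^{-1}-J_*)\Big[1-\Big(\sum_ip_i(\mu_i-1)\Big)\Big(\sum_i\frac{p_i}{\mu_i-1}\Big)\Big]. \]
The first factor is nonzero by hypothesis. The bracket is a rational function of $x$. If exactly two weights $p_i,p_j$ are nonzero, it equals
\[ -\frac{p_ip_j(\mu_i-\mu_j)^2}{(\mu_i-1)(\mu_j-1)} . \]
So the bracket is not identically zero, and it is nonzero for almost every $x$. Fix such an $x$, and let $2\Delta>0$ be the modulus of the limit. From now on the constants may depend on $\Delta$.

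Suppose that $r_k\neq0$ and $|\det G_k|\ge\Delta$. Then $\|G_k^{-1}\|\le\|G_k\|^{n-1}/\Delta\le C$, and (\ref{Gs}) gives $\|f_k\|\ge\|s_k\|/C$. By (\ref{pert}) and Theorem \ref{stable}, for small $t$ this implies
\[ \|r_{k+1}\|\ge c\|r_k\|,\qquad\rho_{k+1}\ge c\,\eps_k, \]
with $c>0$ independent of $k$ and $t$. Using (\ref{pert}) again,
\[ G_{k+1}=G_k+(h_{k+1}-1)\frac{f_kf_k\t}{\rho_{k+1}}+O(\sqrt{\eps_k}). \]
The rank-one term is bounded, and adding it to $G_k$ does not change the determinant, because
\[ f_k\t G_k^{-1}f_k=-f_k\t s_k=0 . \]
Hence $\det G_{k+1}=\det G_k+O(\sqrt{\eps_k})$. These errors add up to $O(\sqrt{\eps_0})$. For small $t$, induction therefore gives $|\det G_k|\ge\Delta$ for all $k$, which proves the theorem.
\end{proof}

\section{Sharpness of the bounds}
In this section $m_k=2$ and $\wP_0=I$, and $\fe_i$ denotes a coordinate vector. Our examples are built from an SPD matrix $T$ by setting
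\begin{equation}\label{embed}
A=\begin{pmatrix}1&0\\0&I+T\end{pmatrix},\qquad u_0\ \text{ parallel to }\ \begin{pmatrix}1\\ t\,T^{-1}\fe_1\end{pmatrix},\qquad t>0 .
\end{equation}
Then $\lambda_1=1$, $\gamma=\lambda_{\min}(T)$ and $\Psi_*=\psi(T)$. We compare the method with the \emph{linear process}, which repeats the step (\ref{galerkin})--(\ref{Pplus}) with $J=T$:
\[ \bar r_0=\fe_1,\quad\bar P_0=I,\qquad\bar r_{k+1}=\bar r_k+T\bar s_k,\quad\bar P_{k+1}=\bar P_k^+,\qquad\bar\eps_k=\bar r_k\t T^{-1}\bar r_k . \]

\begin{lemma}\label{limit}
Fix $T$ and $k$, and suppose that $\bar r_0,\ldots,\bar r_k$ are nonzero. As $t\to0$,
\[ \eps_k/\eps_0\to\bar\eps_k/\bar\eps_0,\qquad\lambda_{\max}(P_kJ_k)\to\lambda_{\max}(\bar P_kT). \]
\end{lemma}
\begin{proof}
We have $r_0/t\to(0,\bar r_0)$. For every $j$ we have $\eps_j=O(t^2)$, and hence $J_j\to\diag(0,T)$. Scaling $r$ scales $s$ and $f$ by the same factor and leaves $P^+$ unchanged. The PCG formulas and the update are rational, and their denominators do not vanish in the first $k$ steps of the linear process. Induction with (\ref{pert}) gives $r_j/t\to(0,\bar r_j)$ and $P_j\to\diag(0,\bar P_j)$ for $j\le k$. The identity of Lemma \ref{jac} then gives $\eps_j/t^2\to\bar\eps_j$.
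\end{proof}

\subsection{Dependence on the number of steps}
The usual tridiagonal example for Krylov methods shows that the factor $k^{-2k}$ in (\ref{epsrate}) is the best possible in a bound that does not depend on $n$.

\begin{theorem}\label{lowerk}
Let $\Psi>0$ and let $k\ge4\Psi$ be an integer. There is an SPD matrix $A$ of order $2k+2$ with $\Psi_*<\Psi$ such that, for $\wP_0=I$, two inner iterations per step, and suitable $u_0$ arbitrarily close to $v_1$,
\[ \eps_k\ge\frac12\Big(\frac{\Psi}{4k}\Big)^{2k}\eps_0>0 . \]
\end{theorem}
\begin{proof}
Let $T$ be tridiagonal of order $N=2k+1$, with unit diagonal and off-diagonal entries $b=\sqrt{\Psi/(4k)}\le1/4$. Its eigenvalues lie in $[1/2,3/2]$, where $\varphi(\mu)<(\mu-1)^2$ unless $\mu=1$. Hence $\psi(T)<\|T-I\|_F^2=4kb^2=\Psi$.

Let $U_j=\spn\{\fe_1,\ldots,\fe_j\}$. By induction from (\ref{galerkin}) and (\ref{Pplus}), for $j<k$ the range of $\bar P_j-I$ lies in $U_{2j}$, while $\bar r_j\in U_{2j+1}$ and $\bar s_j\in U_{2j+2}$. So $\bar s_0,\ldots,\bar s_{k-1}$ are orthogonal to $\fe_N$, and
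\[ \fe_N\t T^{-1}\bar r_j=\fe_N\t T^{-1}\fe_1=b^{2k}/\det T\ne0\qquad(j\le k). \]
The first and last diagonal entries of $T^{-1}$ both equal $\det T'/\det T$, where $T'$ is the leading submatrix of order $2k$. Hadamard's inequality gives $\det T'\le1$. By the Cauchy--Schwarz inequality in the $T^{-1}$ inner product,
\[ \bar\eps_k/\bar\eps_0\ge b^{4k}/(\det T')^2\ge b^{4k}. \]
Lemma \ref{limit} completes the proof.
\end{proof}

\subsection{Role of the spectral gap}
The square in the step count of Corollary \ref{count} comes from the estimate $L\le2(1+\Psi)$. We show that this growth of the largest eigenvalue does occur. For $\Lambda>1$ and $Y,Z,\sigma>0$ let
\[ T(\Lambda,Y,Z,\sigma)=\begin{pmatrix}Y+Y/Z+\sigma&\sqrt{\Lambda Y/Z}&\sqrt Y\\ \sqrt{\Lambda Y/Z}&\Lambda&0\\ \sqrt Y&0&1\end{pmatrix}. \]
This matrix is SPD, its determinant is $\Lambda\sigma$, and the $(1,1)$ entry of its inverse is $1/\sigma$. We say that $(J,P,r)$ has \emph{parameters} $(\Lambda,Y,Z,\sigma)$ if this is the matrix of the quadratic form $J$ in some $P^{-1}$-orthonormal basis whose first vector is parallel to $Pr$. In that case $\lambda_{\max}(PJ)\ge\Lambda$. The next lemma shows that the linear process preserves this form.

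\begin{lemma}\label{map}
If $(J,P,r)$ has parameters $(\Lambda,Y,Z,\sigma)$ and $m=2$, then
\[ h=\sigma+\frac{Y(\Lambda-1)^2}{\Lambda^2+Z},\qquad\frac{f\t J^{-1}f}{r\t J^{-1}r}=1-\frac\sigma h>0 . \]
With $D=(\Lambda^2+Z)/(\Lambda+Z)$, the triple $(J,P^+,f)$ has parameters
\[ \Lambda^+=D+\frac{Y(\Lambda+Z)}{ZD},\quad Y^+=\frac\Lambda D\Big(1-\frac\sigma h\Big),\quad
Z^+=\frac{(\Lambda+Z)^2}{Z(\Lambda-1)^2}\Big(1-\frac\sigma h\Big),\quad\sigma^+=\frac{\Lambda\sigma}{Dh}. \]
\end{lemma}
\begin{proof}
The step is invariant under scaling of $r$ and under changes of basis $(J,P,r)\mapsto(S\t JS,S^{-1}PS^{-\top},S\t r)$. We may thus take $J=T=T(\Lambda,Y,Z,\sigma)$, $P=I$ and $r=-\fe_1$. Put $x=T_{12}$, $y=T_{13}$ and $b=\sqrt{x^2+y^2}$, and consider the orthonormal basis
\[ q_1=\fe_1,\qquad q_2=(0,x,y)\t/b,\qquad q_3=(0,y,-x)\t/b . \]
Then $Tq_1=T_{11}q_1+bq_2$ and $Tq_2=bq_1+Dq_2+cq_3$, where $c>0$ and
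\[ b^2=\frac{Y(\Lambda+Z)}{Z},\qquad c^2=\frac{\Lambda Z(\Lambda-1)^2}{(\Lambda+Z)^2}. \]
Solving (\ref{galerkin}) on $\K_2=\spn\{q_1,q_2\}$ gives
\[ h=T_{11}-\frac{b^2}D,\qquad\xi=\frac bD,\qquad s=\frac{q_1-\xi q_2}{h},\qquad f=-\frac{\xi c}{h}\,q_3 . \]
The first expression simplifies to the stated value of $h$. Moreover, $f\t T^{-1}f=r\t T^{-1}r-\alpha=1/\sigma-1/h$.

By (\ref{Bplus}), $(P^+)^{-1}=I-ss\t/s\t s+hq_1q_1\t$. The vectors
\[ q_3,\qquad\sqrt{1+\xi^2}\,q_2,\qquad-\sqrt h\,s \]
are orthonormal for this matrix, and $P^+f$ is parallel to $q_3$. Since $Ts=q_1+f$, the form $T$ has in this basis the lower right block $\diag((1+\xi^2)D,1)$. The off-diagonal entries of its first row are $c\sqrt{1+\xi^2}$ and $\xi c/\sqrt h$. Hence
\[ \Lambda^+=(1+\xi^2)D>1,\qquad Y^+=\xi^2c^2/h,\qquad Z^+=DY^+/c^2, \]
and $\Lambda^+\sigma^+=\Lambda\sigma(1+\xi^2)/h$ by (\ref{det}). Substituting $\xi^2c^2=(h-\sigma)\Lambda/D$ gives the formulas.
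\end{proof}

We now exhibit an orbit of this map along which $\Lambda$ grows like $\sqrt k$ while the error stagnates.

\begin{theorem}\label{lowergap}
There is a bounded family of SPD matrices $A$ of order $4$, with $\lambda_1=1$ and $\gamma\to0$, having the following properties for $\wP_0=I$. First, $\Psi_*=\ln(1/\gamma)+O(1)$. Second, with two inner iterations per step and suitable $u_0$ arbitrarily close to $v_1$,
\[ \eps_K>\frac{\eps_0}2,\qquad\lambda_{\max}(P_KJ_K)>\sqrt K,\qquad\text{where}\quad K=\Big\lfloor\frac{\ln^2(1/\gamma)}{150}\Big\rfloor . \]
\end{theorem}
\begin{proof}
In this proof the implied constants are absolute. Put $\nu=1/\Lambda$, define $\omega$ by $Z=1+(2+\omega)\nu+4\nu^2$, and consider parameters satisfying
\begin{equation}\label{region}
|\omega|\le1,\qquad|Y-1-\nu|\le3\nu^2,\qquad0<\sigma\le\nu^3 .
\end{equation}
For large $\Lambda$ we have
\[ h=1-\nu+O(\nu^2),\qquad\frac\Lambda D=\frac{1+\nu Z}{1+\nu^2Z}=1+\nu+(1+\omega)\nu^2+O(\nu^3), \]
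and therefore
\[ D=\Lambda-1-\omega\nu+O(\nu^2),\qquad\frac{Y(\Lambda+Z)}{ZD}=1+(1-\omega)\nu+O(\nu^2). \]
Since $1-\sigma/h=1+O(\nu^3)$, Lemma \ref{map} yields
\begin{align*}
\Lambda^+&=\Lambda+(1-2\omega)\nu+O(\nu^2),& Y^+&=1+\nu+(1+\omega)\nu^2+O(\nu^3),\\
\sigma^+/\sigma&=1+2\nu+O(\nu^2),& Z^+&=1+(2-\omega)\nu+(4+2\omega+\omega^2)\nu^2+O(\nu^3).
\end{align*}
In particular $\nu^+=\nu+O(\nu^3)$, and it follows that
\[ \omega^+=-\omega\big(1-(2+\omega)\nu\big)+O(\nu^2),\qquad(\Lambda^+)^2-2\omega^+=\Lambda^2-2\omega+2+O(\nu). \]
The first of these relations gives $|\omega^+|\le1-\nu+O(\nu^2)$. We can therefore fix an absolute constant $\Lambda_*\ge2$ such that (\ref{region}) and $\Lambda\ge\Lambda_*$ imply the following:
\begin{enumerate}
\item the new parameters satisfy the first two conditions in (\ref{region});
\item $h\ge1/2$ and $\sigma^+\le e^{3\nu}\sigma$;
\item the quantity $\Lambda^2-2\omega$ increases by an amount between $1$ and $3$.
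\end{enumerate}

Choose $\Lambda_0^2=\Lambda_*^2+2$, $\omega_0=0$, $Y_0=1+1/\Lambda_0$ and a small $\sigma_0>0$. Use $T=T(\Lambda_0,Y_0,Z_0,\sigma_0)$ in (\ref{embed}). This matrix remains bounded as $\sigma_0\to0$, and
\begin{equation}\label{gapsigma}
\Lambda_0\sigma_0/\|T\|^2\le\gamma\le\sigma_0 .
\end{equation}
Hence $\Psi_*=\tr T-\ln(\Lambda_0\sigma_0)-3=\ln(1/\gamma)+O(1)$. For small $\sigma_0$ we also have $K\le\ln^2(1/\sigma_0)/144$.

Let $k\le K$, and suppose that (\ref{region}) and $\Lambda\ge\Lambda_*$ hold at all earlier steps of the linear process. Properties 1 and 3 give $\Lambda_*^2+j\le\Lambda_j^2\le\Lambda_*^2+3j+4$ for $j\le k$. Property 2 then gives
\[ \sigma_k\le\sigma_0\exp\Big(3\sum_{j<k}\frac1{\sqrt{j+1}}\Big)\le\sigma_0e^{6\sqrt k}\le\sqrt{\sigma_0}. \]
For small $\sigma_0$ we have $\sqrt{\sigma_0}\le(\Lambda_*^2+3K+4)^{-3/2}\le\nu_k^3$. Thus (\ref{region}) and $\Lambda\ge\Lambda_*$ hold at step $k$, and by induction at all steps up to $K$. Consequently
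\[ \frac{\bar\eps_K}{\bar\eps_0}=\prod_{k<K}\Big(1-\frac{\sigma_k}{h_k}\Big)\ge1-2K\sqrt{\sigma_0}>\frac12,\qquad
\lambda_{\max}(\bar P_KT)\ge\Lambda_K>\sqrt K \]
for small $\sigma_0$. Lemma \ref{limit} transfers both inequalities to the Newton method.
\end{proof}

Together with Corollary \ref{count}, this shows that on this family the number of steps needed to halve the error, in the worst case over starting vectors sufficiently close to $v_1$, is of exact order $\ln^2(1/\gamma)$.

\begin{remark}
Let $E_k=I-J_k^{1/2}P_kJ_k^{1/2}$. For exact solves, \cite[Theorem 3.7]{BM} bounds $\|E_{k+1}\|-\|E_k\|$ by a quantity that vanishes as $u_0\to v_1$. Theorem \ref{lowergap} shows that this does not extend to truncated solves. In that example $\|E_0\|$ is bounded, whereas $\|E_K\|>\sqrt K-1$ for starting vectors arbitrarily close to $v_1$. By Theorem \ref{stable}, the corresponding property for $\psi$ does hold.
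\end{remark}

\section{Comparison with other methods}
Consider first the family of Theorem \ref{lowergap} with the preconditioner fixed at $\wP_k=I$, still with two inner iterations. We use an argument of Forsythe \cite{For}. In the corresponding linear process, $\bar r_{k+1}=\pi_k(T)\bar r_k$, where $\pi_k$ has degree at most two and $\pi_k(0)=1$. By (\ref{galerkin}), the number $\bar r_{k+1}\t T^{-1}\pi(T)\bar r_k$ is the same for all such polynomials $\pi$. Taking $\pi=\pi_k$ and $\pi=\pi_{k+1}$ gives
\[ \bar\eps_{k+1}=\bar r_{k+2}\t T^{-1}\bar r_k\le\sqrt{\bar\eps_{k+2}\,\bar\eps_k}. \]
So the ratios $\bar\eps_{k+1}/\bar\eps_k$ never decrease. By Lemma \ref{map} the first ratio is $1-\sigma_0/h_0\ge1-2\sigma_0$, whence $\bar\eps_k/\bar\eps_0\ge1-2k\sigma_0$. The proof of Lemma \ref{limit} applies equally without the update. In view of (\ref{gapsigma}), the fixed preconditioner needs at least a constant times $1/\gamma$ steps to halve the error from these starting vectors, against $O(\ln^2(1/\gamma))$ steps with the update.

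Consider next PCG without restarts on a fixed linear system. Kaporin \cite{Kap} proved that $l$ iterations multiply the $P$-norm of the residual by at most $(\kappa^{1/l}-1)^{l/2}$, where $\ln\kappa=\min_{c>0}\psi(cPJ)$. If $\psi(PJ)\le\Psi$ and $l=2k$, this is at most $(e^{\Psi/k}-1)^k$. Estimate (\ref{rate}) recovers this expression up to the factor $eL$ per step, although PCG is restarted after every second iteration.

Finally, consider the BFGS method with the true secant vector on a quadratic function, started from a matrix $P$ with $\lambda_{\max}(PJ)\le1$. Its error is bounded by a multiple of $[2(e^{V/k}-1)]^{k/2}$, where $V=-\ln\det(PJ)$ \cite[Theorem 4.2 and Remark 4.1]{RN}. With one eigenvalue of order $\gamma$ and a bounded contribution from the others, this bound starts to decay after $O(\ln(1/\gamma))$ steps. Theorem \ref{lowergap} shows that no such estimate holds for the update (\ref{update}) with two inner iterations.

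\section{Concluding remarks}
Replacing the secant vector by the negative residual does not require accurate inner solves. The Galerkin property of PCG ensures that the update never increases $\psi$. Near a simple smallest eigenvalue, and with all updates stored, a second inner iteration turns this into superlinear convergence. For an implementation, the only requirement on the inner stopping rule is that it should not accept an inexact correction before the second iteration.

Some limitations remain. Like Kaporin's bound, (\ref{rate}) involves a sum over the whole preconditioned spectrum, which can be of order $n$ for an incomplete Cholesky factorization. It should not be expected to predict the iteration counts reported in \cite{BM}. Our lower bounds concern exactly two inner iterations, and we do not know the sharp rate for a larger fixed number. We also leave open the rate of the limited memory method once pairs are discarded, and whether the radius of convergence can be chosen independently of $\wP_0$.

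\end{document}
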